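\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\lcf}{\operatorname{lcf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\mathbin{\mathrm{div}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Split}{\textsc{Split}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{Partial Inverses in a Single Register}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that partial inverses modulo a polynomial $m(x)$ of degree $n$
over $\mathrm{GF}(q)$ can be computed in polynomial time inside the $n$
cells that hold the input, with $O(\log(nq))$ further bits of writable
memory. We assume that $q$ is even or $q>n/2$, and that $m(x)$ and its
factorization are kept in read-only memory. In particular, inversion in
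$\mathrm{GF}(2^n)$, in any polynomial basis, has reversible circuits of
polynomial size on $n+O(\log n)$ wires. The Euclidean algorithm takes
$2n+O(\log n)$.
\end{abstract}

\section{Introduction}

We study the partial-inverse problem of Yu and Loeliger \cite{YL} when
there is almost no memory to compute in.

\medskip\noindent\textbf{Single-Register Problem:}
Fix a monic polynomial $m(x)$ of degree $n$ over a field $F$ with $q$
elements, and an integer $d$ with $1\leq d\leq n$. A register of $n$
cells holds the coefficients of a nonzero $b(x)$ of degree less than $n$.
Overwrite it with the monic $\Lambda(x)$ of least degree that satisfies
\begin{equation}\label{eq:problem}
\deg\big(b(x)\Lambda(x)\bmod m(x)\big)<d,
\end{equation}
using only $O(\log(nq))$ further bits of writable memory.
\hfill$\Box$
\medskip

The question is prompted by the bound $\deg\Lambda(x)\leq n-d$ of
\cite{YL}. By this bound, $\Lambda(x)$ and the remainder in
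\eqref{eq:problem} together have at most $n$ free coefficients, so both
fit into the place of $b(x)$. We ask whether the computation fits there
too.

\begin{theorem}[Partial Inverses]\label{th:main}
Assume that $q$ is even or $q>n/2$, and that $m(x)$ and its factorization
into irreducible polynomials are in read-only memory. Then a
deterministic algorithm solves the Single-Register Problem, for all
$b(x)$ and $d$, in time polynomial in $n$ and $\log q$. For $d\geq n/2$,
neither the condition on $q$ nor the factorization is needed.
\end{theorem}

\begin{theorem}[Inverses]\label{th:inv}
Under the assumptions of Theorem~\ref{th:main} on $q$ and $m(x)$, and
within the same time and memory, any unit of $F[x]/m(x)$ can be
overwritten with its inverse. The algorithm is reversible step by step:
it is a routine in the sense of Section~\ref{sec:model}.
\end{theorem}

The condition on $q$ covers all binary fields and the key equation of
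every Reed-Solomon code.

The algorithm of \cite{YL} keeps two polynomials in addition to $b(x)$.
The extended Euclidean algorithm can be packed into two registers, as
shown by Proos and Zalka \cite{PZ} for integers and by Kaye and Zalka
\cite{KZ} for binary polynomials. Khattar et al.\ \cite{Khattar} give
exact reversible versions with $2n$ cells and $O(\log n)$ further bits,
and apply them to Reed-Solomon decoding. This is the smallest published
figure for general $m(x)$ that we know of. Theorem~\ref{th:inv} removes
the second register, at the price of a much larger polynomial running
time.

Some special cases need no new idea. Triangular maps, such as inversion
modulo $x^n$, can be evaluated in place; see \cite{DG}, and \cite{HSW}
for integers modulo $2^n$. The continued fraction of a power series is
also a triangular function of its coefficients \cite{Vielhaber}, and the
last sentence of Theorem~\ref{th:main} follows easily from this.

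If the output has a register of its own, logarithmic workspace suffices
for inversion modulo any $m(x)$, by methods like those of
\cite{AW,BKRRSS}. We will use this fact, but it does not settle the
problem. Cook et al.\ \cite{CGMPS} show that some logarithmic-space
functions cannot be computed in place, provided that a one-way
permutation is computable in logarithmic space. Their in-place algorithms
for linear algebra borrow an additional memory of polynomial size.

Section~\ref{sec:remarks} fixes the model and recalls continued
fractions. Section~\ref{sec:alg} presents the algorithm, and
Section~\ref{sec:circuits} applies it to reversible circuits. The proofs
occupy Sections \ref{sec:key} and~\ref{sec:proof}, except for one lemma
that is left to the appendix.

From now on we omit the argument $x$ and put $\nu=n-d$. The
\emph{solution pair} of $(b,\nu)$ is $(\Lambda,r)$, where $\Lambda$ is the
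polynomial sought above and $r=b\Lambda\bmod m$. We write $X\dv A$ for a
quotient and $\lcf X$ for a leading coefficient. For a Laurent series
$\beta$ in $1/x$, the part with negative exponents is $\{\beta\}$, and the
coefficients of $x^{-1},x^{-2},\ldots$ are the \emph{digits} of $\beta$.

\section{Remarks}\label{sec:remarks}

\subsection{Remarks on the Model}\label{sec:model}

\begin{enumerate}
\item A \emph{cell} holds an element of $F$, and a \emph{word} holds
$O(\log(nq))$ bits. We may use $O(1)$ words besides the register. The
field is given as $\Z[y]/(p,f(y))$ with $p$ prime and $f$ monic.

\item A polynomial of degree less than $k$ is \emph{stored} in $k$ cells,
highest coefficient first. So is a monic polynomial of degree $k$, whose
leading one is omitted. Blocks of cells are located by words, and two
blocks may be addressed as one.

\item A quantity is \emph{readable} from some data if each of its
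coefficients can be computed from them in polynomial time with $O(1)$
words. A bounded number of such computations can be composed, by
recomputing intermediate coefficients on demand. In characteristic~2,
reading will only inspect the register. For odd $q$, one reading
procedure will also alter some cells and restore them before it returns.

\item A \emph{move} alters $O(1)$ cells and words, in such a way that the
list of alterations (addresses, old contents, new contents) is readable
both before and after the move. For example, a word that is readable from
the rest of the memory can be written or erased in one move.

\item A \emph{routine} is a polynomially long sequence of moves,
generated by loops whose ranges do not depend on the contents of the
register. Shorter loops are padded with idle moves. Running a routine
backwards gives a routine for the inverse map.

\item For irreducible $m$, inversion has $q^n-1$ possible outputs. The
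memory in Theorem~\ref{th:inv} is thus optimal up to the $O(1)$ words.
\end{enumerate}

\subsection{Relation to Continued Fractions}\label{sec:cf}

The facts in this subsection are classical. A nonzero series
$\alpha=\{\alpha\}$ can be written uniquely as
\begin{equation}\label{eq:cf}
\alpha=\frac{\kappa}{a+\alpha'}
\end{equation}
with $0\neq\kappa\in F$, with $a$ monic of degree $j\geq1$, and with
$\alpha'=\{\alpha'\}$. The \emph{record} $(\kappa,a)$ is encoded by $2j$
symbols: $j-1$ zeros, then $\kappa$, then the $j$ lower coefficients of
$a$. The \emph{transcript} of $\alpha$ is this record followed by the
transcript of $\alpha'$, and the transcript of $0$ consists of zeros
(cf.\ \cite{Vielhaber}). It can be parsed from left to right.

Let the records be $(\kappa_1,a_1),(\kappa_2,a_2),\ldots$ Starting from
$\Lambda_{-1}=h_0=0$ and $\Lambda_0=h_{-1}=1$, define
\begin{equation}\label{eq:rec}
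\Lambda_i=a_i\Lambda_{i-1}+\kappa_i\Lambda_{i-2},\quad
h_i=a_ih_{i-1}+\kappa_ih_{i-2}.
\end{equation}
Let $k_i=\deg\Lambda_i$ and $\gamma_i=(-1)^{i-1}\kappa_1\cdots\kappa_i$.
The records of $h_i/\Lambda_i$ are the first $i$ records of $\alpha$, and
they fill $2k_i$ cells. Induction gives
\begin{align}
h_i\Lambda_{i-1}-h_{i-1}\Lambda_i&=\gamma_i,\label{eq:det}\\
\alpha\Lambda_i-h_i&=\gamma_{i+1}x^{-k_{i+1}}+\text{lower terms}.
\label{eq:err}
\end{align}
If there are only $i$ records, we set $k_{i+1}=\infty$, and
\eqref{eq:err} is zero.

For $k_i\leq t<k_{i+1}<\infty$, put
\begin{equation}\label{eq:basis}
B_t=x^{t-k_i}\Lambda_i,\qquad t^*=k_i+k_{i+1}-1-t.
\end{equation}
Then $B_t$ is monic of degree $t$, the map $t\mapsto t^*$ reverses each
interval $[k_i,k_{i+1})$, and
\begin{equation}\label{eq:Bt}
\{\alpha B_t\}=\gamma_{i+1}x^{-t^*-1}+\text{lower terms}.
\end{equation}

\begin{proposition}\label{pr:sol}
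Let $\alpha=b/m$ and $k_i\leq\nu<k_{i+1}$. Then the solution pair of
$(b,\nu)$ is $(\Lambda_i,\,b\Lambda_i-h_im)$.
\end{proposition}
\begin{proof}
For any polynomial $U$, we have $bU\bmod m=m\{\alpha U\}$. By
\eqref{eq:err}, $\Lambda_i$ satisfies \eqref{eq:problem} with the stated
remainder. A nonzero $U$ of smaller degree is a combination of the $B_t$
with $t<k_i$. The degrees in \eqref{eq:Bt} are distinct, so
$\deg(m\{\alpha U\})\geq n-k_i\geq d$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

The main routine turns $b$ into its solution pair. Here $h=h_i$ and
$\Lambda=\Lambda_i$ are as in Proposition~\ref{pr:sol}.

\medskip\noindent\textbf{Routine \Split:}\\
\textbf{Input:} $b$, and $\nu\leq n/2$ such that $\gcd(\Lambda,m)=1$.\\
\textbf{Output:} $\Lambda$ in $\nu+1$ cells and $r$ in $n-\nu$ cells.
\begin{tabbing}
000\=\kill
1\>write $k=\deg\Lambda$ into a word\\
2\>turn the top $2k$ coefficients of $b$ into digits of $b/m$\\
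3\>turn these digits into $2k$ symbols of the transcript\\
4\>turn these symbols into the pair $(h,\Lambda)$\\
5\>subtract the $n-2k$ low coefficients of $hm\dv\Lambda$\\
 \>\quad from the other $n-2k$ cells, and call the result $Q$\\
6\>replace $h$ by $\rho=-mh\bmod\Lambda$\\
7\>replace $(Q,\rho)$ by $Q\Lambda+\rho$\\
8\>shift to the output format and erase $k$
\end{tabbing}

The output is one cell longer than the input; a word serves as this cell.
For irreducible $m$, two calls of \Split\ suffice to invert.

\medskip\noindent\textbf{Inversion for Irreducible $m$:}
\begin{tabbing}
000\=\kill
11\>run \Split\ with $\nu=\lfloor n/2\rfloor$\\
12\>replace $(\Lambda,r)$ by $(r/\lcf r,\ \Lambda/\lcf r)$\\
13\>run \Split\ backwards with $n-1-\nu$ in place of $\nu$
\end{tabbing}

For example, let $q=2$, $m=x^6+x+1$, and $b=x^5+x^2$. Line~4 produces
$h=x^2+1$ and $\Lambda=x^3+x+1$, and line~6 turns $h$ into $r=x+1$.
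Line~13 then leads from $(x+1,\,x^3+x+1)$ to $b^{-1}=x^5+x^4+x^3$.

The complete transcript of $b/m$ has $2n$ symbols and cannot be stored.
The algorithm holds only its first half, and later the beginning of the
transcript of $b^{-1}/m$. All the difficulty lies in line~6. This line is
a linear map of $h$, but its matrix depends on $\Lambda$ and is not
triangular, and no cell is free.

Reducible $m$ and $\nu>n/2$ are treated in Section~\ref{sec:proof}.

\section{Application to Reversible Circuits}\label{sec:circuits}

\begin{corollary}\label{co:circ}
Let $q$ be even, and let $m$ be any monic polynomial of degree $n$. Each
of the following maps is computed by a circuit of NOT, CNOT, and Toffoli
gates, of size polynomial in $n$ and $q$, with $O(\log(nq))$ ancilla
wires that begin and end at zero:
\begin{enumerate}
\item[(a)] $b\mapsto b^{-1}\bmod m$, on the units;
\item[(b)] $b\mapsto(\Lambda,r)$, on $n+1$ cells, for fixed $\nu\leq n/2$
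and all nonzero $b$ with $\gcd(\Lambda,m)=1$;
\item[(c)] $(X,Y)\mapsto(X,\,XY\bmod m)$ for $X\neq0$, if $m$ is
irreducible.
\end{enumerate}
\end{corollary}
\begin{proof}
The factorization of $m$ is built into the circuit. Theorem~\ref{th:inv}
and \Split\ provide routines for (a) and (b). For (c), a square root of
$X$ is readable by Lemma~\ref{le:read} below, so Lemma~\ref{le:sq} and
Theorem~\ref{th:inv} provide a routine.

A deterministic computation with read-only input and workspace $s$, at
least logarithmic in the input length, has a reversible simulation in
space $O(s)$ and hence in time $2^{O(s)}$ \cite{LMT}. We apply this with
$s=O(\log(nq))$. To carry out a move, compute its list of alterations into
ancillas, apply them, and uncompute the list from the new contents of the
memory. Unrolling the loops gives the circuit.
\end{proof}

In the standard key equation of a Reed-Solomon code with $n$ syndromes,
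$m=x^n$ and $\nu=\lfloor n/2\rfloor$ \cite[Sec.~II-B]{YL}. With at most
$\nu$ errors, $\Lambda$ is the error locator, whose constant term is
nonzero. For even $q$, part~(b) thus converts the syndrome reversibly
into the error locator and evaluator on $n\log_2q+O(\log(nq))$ wires. The
leading term in \cite{Khattar} is twice as large.

Kaye and Zalka \cite[Secs.~3 and~4]{KZ} reduce Shor's algorithm for
elliptic curves over $\mathrm{GF}(2^n)$ to the controlled addition of a
fixed point to a generic point $(X,Y)$. This addition consists of the
map~(c), its inverse, and steps that add a readable quantity to one
coordinate. Their division step occupies three registers. With
Corollary~\ref{co:circ}, their algorithm runs on $2n+O(\log n)$ qubits
and still has polynomial size.

\section{Key Elements of the Proof}\label{sec:key}

Line~6 is justified by the following lemma, whose proof takes up most of
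this section.

\begin{lemma}[Scaling Lemma]\label{le:scale}
Let a monic $A$ of degree $k\leq n$ and a polynomial $X$ of degree less
than $k$ be stored. Let $R$ be a unit modulo $A$ that is readable from
the memory outside $X$. If $q$ is even or $q>k$, then some routine
replaces $X$ by $RX\bmod A$.
\end{lemma}

\subsection{Elementary Operations}

\begin{lemma}[Readable Algebra]\label{le:read}
From readable polynomials of polynomially bounded degree, the following
are readable:
\begin{enumerate}
\item[(a)] sums and products of polynomially many of them, quotients,
remainders, and polynomially many digits of a fraction;
\item[(b)] whether $R$ is a unit modulo $A$, and if so its inverse;
\item[(c)] for even $q$, the factorization $A=\prod_iS_i^i$ of a monic
$A$ with the $S_i$ monic, squarefree, and pairwise coprime;
\item[(d)] for even $q$ and squarefree $S$, a square root of $R$ modulo
$S$.
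\end{enumerate}
\end{lemma}
The proof is in the appendix.

\begin{lemma}[Elementary Routines]\label{le:elem}
Let $X$ be stored, and let the other data below be readable from the
memory outside $X$. There are routines for the following tasks.
\begin{enumerate}
\item[(a)] Add a polynomial that fits into the cells of $X$, multiply by
a nonzero constant, or reverse or rotate a block of cells.
\item[(b)] Apply a \emph{triangular} map, i.e., one where, for every $j$,
the first $j$ new symbols are readable from the first $j$ old symbols and
conversely. An example is the division $X\mapsto(X\dv P,\,X\bmod P)$ by a
monic $P$.
\item[(c)] Let $P_0,\ldots,P_{J-1}$ be monic, $D_j=P_0\cdots P_{j-1}$,
and let $X$ occupy $\deg D_J$ cells. Replace $X$ by its
\emph{components} $X_j$, defined by
\begin{equation}\label{eq:comp}
X=\sum_{j<J}X_jD_j,\qquad \deg X_j<\deg P_j.
\end{equation}
\item[(d)] Let $P_0,\ldots,P_{J-1}$ be monic and irreducible, and let
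$X\neq0$. Replace $X$ by $G=\gcd(X,P_0\cdots P_{J-1})$ and $X/G$, with
$\deg G$ in a word.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is done cell by cell; a rotation consists of three reversals.
For (b), replace the symbols from the last to the first. When symbol $j$
is replaced, all earlier symbols are still old, so its old and new values
are readable from each other. For (c), divide by $D_{J-1}$, then divide
the remainder by $D_{J-2}$, and so on.

For (d), start with $G=1$. In step $j$, set a flag if $P_j$ divides the
current cofactor. In that case, the division leaves $\deg P_j$ zero
cells. Hand these to $G$, and multiply $G$ by $P_j$ by running a division
backwards. Suppose that $P_j$ occurs $e$ times among $P_0,\ldots,P_j$.
The flag is set if and only if $P_j^e$ divides the new $G$, so it can be
erased.
\end{proof}

\subsection{Transcripts}

Parts (b) and (c) of the next lemma are a form of the two-register
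Euclidean algorithm \cite{KZ,Khattar}. We will need them only for
$k\leq n/2$.

\begin{lemma}[Transcript Lemma]\label{le:trans}
Let $A$ be monic of degree $k$, and let $\deg X<k$. There are routines
for the following conversions:
\begin{enumerate}
\item[(a)] from the first $2k$ digits of a series $\alpha=\{\alpha\}$ to
the first $2k$ symbols of its transcript;
\item[(b)] from the stored pair $(X,A)$ to the records of $X/A$, followed
by $\deg g$ zeros and by $g=\gcd(X,A)$;
\item[(c)] from the stored pair $(X,A)$ to $(X^{-1}\bmod A,\,A)$, if
$g=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), loop over $t=0,\ldots,k-1$, and act only if the first
$2t$ cells parse into complete records. The step concerns the remaining
cells. It will not change their leading zeros or their first nonzero
entry $\kappa$. Hence the decision to act and the position of $\kappa$
are readable both before and after the step.

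(a) The remaining cells hold digits of the current series $\alpha$. If
they all vanish, do nothing. Otherwise, let $\kappa$ be in position $j$.
Replace the digits after $\kappa$ by $v_1,v_2,\ldots$, where
\[
\kappa/\alpha=x^j(1+v_1x^{-1}+v_2x^{-2}+\cdots).
\]
This map is triangular. By \eqref{eq:cf}, the cells now hold the next
record and then the digits of $\alpha'$, as far as they fit.

(b) The remaining cells hold the current pair $(X,A)$. If $X=0$, do
nothing. Then $A=g$, and no later step acts, since a record that begins
with $\deg g$ zeros is longer than $2\deg g$. Otherwise, write
$X=\kappa\tilde X$ with $\tilde X$ monic. Divide the entries of $X$ after
$\kappa$ by $\kappa$, so that they store $\tilde X$. Divide $A$ by
$\tilde X$ to obtain $A=a\tilde X+X'$, and rotate $(\tilde X,a,X')$ into
$(a,X',\tilde X)$. Since $X/A=\kappa/(a+X'/\tilde X)$, the cells now hold
the next record and the next pair.

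(c) Apply (b), and let there be $L$ records. Then $X=h_L$ and
$A=\Lambda_L$, and \eqref{eq:det} gives
$X^{-1}\bmod A=\Lambda_{L-1}/\gamma_L$. By \eqref{eq:rec}, the records of
$\Lambda_{L-1}/(\gamma_L\Lambda_L)$ are
\[
(1/\gamma_L,a_L),\ (\kappa_L,a_{L-1}),\ \ldots,\ (\kappa_2,a_1).
\]
Replace $\kappa_1$ by $1/\gamma_L$, which is a move. Shift the $L$
constants cyclically among the records by swaps. For $i=2,\ldots,L$,
rotate the $i$-th record to the front; the lengths involved are readable
before and after each rotation. Finally, run (b) backwards.
\end{proof}

\subsection{Multiplication by Squares}

By Hua's identity \cite{Hua}, multiplication by a square is a composition
of translations and inversions. We only have to keep the intermediate
values invertible.

\begin{lemma}\label{le:sq}
Let $A$ be monic and $z$ a unit modulo $A$, both readable from the memory
outside a stored residue $X$. Suppose that some routine inverts units
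modulo $A$ in the cells of $X$. Suppose also that $A$ is irreducible, or
that $q^{\deg P}>2\omega$ for each of the $\omega$ distinct irreducible
factors $P$ of $A$. Then some routine replaces $X$ by $z^2X\bmod A$.
\end{lemma}
\begin{proof}
If $A$ is irreducible and the inequality fails, then $F[x]/A$ has two
elements and $z=1$. We may thus assume the inequality. Let $w=z^{-1}$,
and enumerate $F[x]$ by increasing degree. The first $2\omega+1$
polynomials are distinct modulo every $P$. Hence one of them, $c$, makes
both $Y=X+c$ and $Y+w$ units modulo $A$. Write the index of the first
such $c$ into a word, and carry out the steps
\begin{align*}
X&\mapsto Y+w\mapsto\frac1{Y+w}
  \mapsto\frac1{Y+w}-\frac1w=\frac{-Y}{w(Y+w)}\\
 &\mapsto-w-\frac{w^2}Y\mapsto-\frac{w^2}Y\mapsto-z^2Y
  \mapsto z^2Y\mapsto z^2X.
\end{align*}
Each step adds a readable polynomial, inverts a unit, or changes the
sign. The original $X$ is readable from $z^2X$. So is $c$, and the word
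can be erased.
\end{proof}

\subsection{Proof of the Scaling Lemma for Even $q$}

Let $A=P_0\cdots P_{J-1}$ be any readable factorization into monic
polynomials. In the notation of \eqref{eq:comp}, component $j$ of
$RX\bmod A$ is
\begin{equation}\label{eq:carry}
(RX_j\bmod P_j)+\Big(R\sum_{i<j}X_iD_i\bmod D_{j+1}\Big)\dv D_j.
\end{equation}
If we treat the components in the order $j=J-1,\ldots,0$, the second term
is readable when it is needed. It therefore suffices to multiply each
$X_j$ by $R$ modulo $P_j$.

Let $A=\prod_iS_i^i$ and $S=\prod_iS_i$. By Lemma~\ref{le:read}, there is
a readable $z$ with $z^2\equiv R\pmod S$, and $z$ is a unit modulo $A$.
We multiply first by $Rz^{-2}$ and then by $z^2$.

For $Rz^{-2}$, use \eqref{eq:carry} with $P_j=\prod_{i>j}S_i$. Each $P_j$
divides $S$, so the multiplier is $1$ modulo $P_j$. Only the second terms
of \eqref{eq:carry} have to be added.

For $z^2$, call a monic irreducible $P$ \emph{small} if
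$q^{\deg P}\leq2k$. There are at most $4k$ small polynomials, and they
can be listed by trial division. Apply Lemma~\ref{le:elem}(d) to the
stored $A$, with each small polynomial listed $k$ times. The cells of $A$
now store $G$ and $A'=A/G$, where $G$ has only small factors and $A'$ has
none. Both $A$ and $z$ remain readable.

Use \eqref{eq:carry} with the irreducible factors of $G$, followed by
$A'$. A component that belongs to a small factor fits into a word, so its
multiplication is one move. Since $A'$ is stored,
Lemma~\ref{le:trans}(c) inverts units modulo $A'$, and Lemma~\ref{le:sq}
handles the last component. Finally, restore $A$ by running
Lemma~\ref{le:elem}(d) backwards.
\hfill$\Box$

\subsection{Proof of the Scaling Lemma for $q>k$}\label{sec:large}

Apply Section~\ref{sec:cf} to $\alpha=\{R/A\}$. Since $R$ is a unit, the
last of the $\Lambda_i$ is $A$. The polynomials $B_0,\ldots,B_{k-1}$ form
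a triangular basis of $F[x]/A$. By \eqref{eq:Bt}, their images
$RB_t\bmod A=A\{\alpha B_t\}$ have the distinct degrees $k-1-t^*$. The
matrix of multiplication by $R$ is therefore
\begin{equation}\label{eq:bruhat}
M_2\,\Pi\,M_1^{-1}.
\end{equation}
Here $M_1$ and $M_2$ are triangular, their columns are the $B_t$ and the
$RB_t\bmod A$ in order of degree, and $\Pi$ is the permutation
$t\mapsto k-1-t^*$.

A triangular matrix with readable entries is applied by scaling cells and
adding multiples of one cell to another. Its inverse is applied by
running these moves backwards, and $\Pi$ is a product of block reversals.
It thus suffices to show that the $k_i$ and $\Lambda_i$ are readable,
whatever the cells of $X$ contain.

For a series $\beta$, let $H_j(\beta)$ be the determinant of the linear
map that takes a polynomial $U$ of degree less than $j$ to the first $j$
digits of $\beta U$. This Hankel determinant is homogeneous of degree $j$
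in the digits of $\beta$. We need three classical properties, which hold
for every $\alpha=\{\alpha\}$.
\begin{itemize}
\item If $k_i<j<k_{i+1}$, then $H_j(\alpha)=0$, because $\Lambda_i$ is in
the kernel by \eqref{eq:err}.
\item If $j=k_i$, then \eqref{eq:Bt} gives, with
$\delta_l=k_l-k_{l-1}$,
\begin{equation}\label{eq:hankel}
H_j(\alpha)=\prod_{l=1}^i(-1)^{\delta_l(\delta_l-1)/2}
\gamma_l^{\delta_l}\neq0.
\end{equation}
\item If $j=k_i$ and $\xi\in F$, then
\begin{equation}\label{eq:shift}
H_j\big((\xi-x)\alpha\big)=H_j(\alpha)\,\Lambda_i(\xi).
\end{equation}
Indeed, the first $j$ digits of $\alpha\Lambda_i$ vanish, so $(\xi-x)U$
may be reduced modulo $\Lambda_i$. Multiplication by $\xi-x$ modulo
$\Lambda_i$ has determinant $\Lambda_i(\xi)$.
\end{itemize}
By these properties and Lagrange interpolation in $\xi$, it suffices to
read $H_j(R'/A)$ for $j\leq k$ and any readable residue $R'$.

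There is no room to store $R'$. Instead we borrow the cells of $X$, as in
catalytic computation \cite{BCKLS}, and cancel their contents by
interpolation, an idea of Cook and Mertz \cite{CM}. Let $Y$ be the
current contents. The function
\[
\varphi(c)=H_j\big((Y+cR')/A\big)
\]
is a polynomial of degree at most $j$, and its coefficient of $c^j$ is
$H_j(R'/A)$. Since $q>k$, there are distinct $c_0,\ldots,c_j\in F$, and
\begin{equation}
H_j(R'/A)=\sum_{s=0}^j\frac{\varphi(c_s)}{\prod_{l\neq s}(c_s-c_l)}.
\end{equation}
To obtain $\varphi(c_s)$, add $c_sR'$ to $Y$ and apply
Lemma~\ref{le:trans}(b). The first two properties above give the value in
terms of the records. Then undo both steps. This takes $O(1)$ words and
restores all cells.
\hfill$\Box$

\section{Proof of the Algorithm}\label{sec:proof}

\subsection{The Routine \Split}

Let $b_{\mathrm{low}}$ denote the $n-2k$ low coefficients of $b$. We claim
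that the register passes through the following states.

\begin{center}
\begin{tabular}{c|c|c|c}
after line & $k$ cells & $k$ cells & $n-2k$ cells\\ \hline
2 & \multicolumn{2}{c|}{digits of $b/m$} & $b_{\mathrm{low}}$\\
3 & \multicolumn{2}{c|}{records of $h/\Lambda$} & $b_{\mathrm{low}}$\\
4 & $h$ & $\Lambda$ & $b_{\mathrm{low}}$\\
5 & $h$ & $\Lambda$ & $r\dv\Lambda$\\
6 & $r\bmod\Lambda$ & $\Lambda$ & $r\dv\Lambda$
\end{tabular}
\end{center}

Line~2 multiplies by the series $x^n/m=1+\cdots$ and is triangular.
Line~3 is Lemma~\ref{le:trans}(a). For line~1, run these two lines with
$\nu$ in place of $k$, which is possible since $2\nu\leq n$. By
Proposition~\ref{pr:sol}, $2k$ is the total length of the complete
records. Write down $k$ and run the two lines backwards.

Line~4 is Lemma~\ref{le:trans}(b) run backwards, with
$\gcd(h,\Lambda)=1$ by \eqref{eq:det}. From $r=b\Lambda-hm$ we get
\begin{equation}\label{eq:r}
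r\dv\Lambda=b-(hm\dv\Lambda),\quad r\bmod\Lambda=-mh\bmod\Lambda.
\end{equation}
Since $\deg r<n-\nu\leq n-k$, the quotient has degree less than $n-2k$.
This proves the state after line~5.

Line~6 is the Scaling Lemma with $A=\Lambda$ and $R=-m$. It is the only
line that uses the condition on $q$ or the assumption
$\gcd(\Lambda,m)=1$. Line~7 is a division run backwards, and it leaves
$r$ in $n-k$ cells. The top $\nu-k$ of these are zero. Line~8 hands them
and the extra cell to $\Lambda$ and writes the leading one. Now $k$ is
readable and is erased.

\subsection{Proof of Theorem~\ref{th:inv}}

We use the familiar symmetry between a fraction and its reciprocal.

\begin{proposition}\label{pr:dual}
Let $b$ be a unit modulo $m$, and let $\nu,\bar\nu\geq0$ with
$\nu+\bar\nu=n-1$. Let $(\Lambda,r)$ and $(\bar\Lambda,\bar r)$ be the
solution pairs of $(b,\nu)$ and $(b^{-1},\bar\nu)$. Then
$(\bar\Lambda,\bar r)=(r/\lcf r,\ \Lambda/\lcf r)$.
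\end{proposition}
\begin{proof}
All four polynomials are nonzero, since $b$ is a unit. The degrees of
$\Lambda$ and $\bar r$ are at most $\nu$, and those of $\bar\Lambda$ and
$r$ are at most $\bar\nu$. Hence the congruence
$\Lambda\bar\Lambda\equiv r\bar r\pmod m$ is an equality. Moreover,
$b\bar r\bmod m=\bar\Lambda$ and $b^{-1}r\bmod m=\Lambda$, so minimality
gives $\deg\Lambda\leq\deg\bar r$ and $\deg\bar\Lambda\leq\deg r$. Both
are therefore equalities. Solutions are unique up to a constant factor
\cite[Prop.~2]{YL}, so $\bar\Lambda=r/\lcf r$, and the claim follows.
\end{proof}

Let $m$ be irreducible. Both $\nu=\lfloor n/2\rfloor$ and
$\bar\nu=n-1-\nu$ are at most $n/2$, and both $\Lambda$ and $\bar\Lambda$
are prime to $m$. Line~12 is a routine: $\lcf r$ is kept in a word, and
afterwards it is the reciprocal of the leading coefficient of the second
entry. By Proposition~\ref{pr:dual}, line~12 produces exactly the output
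of \Split\ for $(b^{-1},\bar\nu)$. Line~13 therefore ends with $b^{-1}$.

Now let $m=P_0\cdots P_{J-1}$ with monic irreducible $P_j$, not
necessarily distinct. Convert $b$ into its components $b_j$. For
$j=J-1,\ldots,0$, we replace $b_j$ by the component $b_j'$ of $b^{-1}$.
Write $P=P_j$ and $D=D_j$. The polynomials $u=b\bmod D$ and
$v=u^{-1}\bmod D$ are readable from the lower components (both are zero
if $D=1$), and
\[
(u+Db_j)(v+Db_j')\equiv1\pmod{DP}.
\]
Solving for $b_j'$ in the field $F[x]/P$ gives
\begin{equation}\label{eq:lift}
b_j'=\begin{cases}
D^{-2}(b_j+uD^{-1})^{-1}-vD^{-1}, & P\nmid D,\\
-v^2b_j-v\big((uv-1)\dv D\big), & P\mid D.
\end{cases}
\end{equation}
In the first case, $b_j+uD^{-1}\neq0$ because $b$ is a unit. In the
second case, $v\neq0$. Apart from a sign, \eqref{eq:lift} calls only for
adding readable elements, inverting modulo $P$, and multiplying by
squares of readable units. These are provided by
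Lemma~\ref{le:elem}(a), lines 11--13, and Lemma~\ref{le:sq}. Finally,
convert the components back.

The routines are nested to a bounded depth. In total they use $O(1)$
words and polynomial time.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:main}}

Here information may be discarded. If $\nu\leq n/2$, run lines 1--4 of
\Split\ and clear everything except $\Lambda$. This works for every $q$
and does not use the factorization.

Let $\nu>n/2$. By Lemma~\ref{le:elem}(d), replace $b$ by $g=\gcd(b,m)$
and $\tilde b=b/g$. The polynomial $\tilde m=m/g$ and its factorization
are readable, which is all that the routines above require of a modulus.
Moreover, $\tilde b$ is a unit modulo $\tilde m$ and occupies
$\tilde n=\deg\tilde m$ cells. By Proposition~\ref{pr:sol}, $\Lambda$
depends only on $\nu$ and on $b/m=\tilde b/\tilde m$. If
$\nu\geq\tilde n$, then $\Lambda=\tilde m$, and we write it over
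$\tilde b$.

Otherwise, invert $\tilde b$ by Theorem~\ref{th:inv}, and put
$\bar\nu=\tilde n-1-\nu<\tilde n/2$. By Proposition~\ref{pr:dual},
$\Lambda$ is a constant multiple of $\bar r$, where
$(\bar\Lambda,\bar r)$ is the solution pair of
$(\tilde b^{-1},\bar\nu)$ modulo $\tilde m$. Lines 1--5 of \Split\
produce $\bar h$, $\bar\Lambda$, and $\bar r\dv\bar\Lambda$.

Line~6 has to be modified, since $G=\gcd(\bar\Lambda,\tilde m)$ need not
be~$1$. Store $G$ and $A=\bar\Lambda/G$ in the cells of $\bar\Lambda$ by
Lemma~\ref{le:elem}(d). Then $\tilde m/G$ is a unit modulo $A$, and
\eqref{eq:r} gives
\[
\bar r\bmod\bar\Lambda=G\cdot\big(-(\tilde m/G)\,\bar h\bmod A\big).
\]
Divide $\bar h$ by $A$ and clear the quotient, which frees $\deg G$
cells. Apply the Scaling Lemma to the remainder, and multiply the result
by $G$ using the freed cells. Restore $\bar\Lambda$ and run line~7. This
yields $\bar r$, which we make monic.
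\hfill$\Box$

\section{Conclusion}

When $q$ is even or $q>n/2$, partial inverses and inverses modulo a
fixed, factored polynomial can be computed in polynomial time in the
register that holds the input. The exponent of the running time is large,
and we have not tried to reduce it. Whether quadratic time is possible
with this memory remains open.

For odd $q\leq n/2$ and $d<n/2$, we do not obtain polynomial time with
$O(1)$ words. Only the Scaling Lemma is missing. The factorization
\eqref{eq:bruhat} is still valid, and by Cramer's rule the coefficients
of the $\Lambda_i$ are quotients of determinants with readable entries.
These can be evaluated with $O(\log^2n)$ bits by Berkowitz's method
\cite{Berkowitz}. For such fields, both theorems therefore hold with
$O(\log^2n)$ further bits and time $n^{O(\log n)}$.

\section*{Appendix: Proof of Lemma~\ref{le:read}}

Sums and products of many integers, and division with remainder, are
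computable in logarithmic space \cite{HAB}. By substituting large powers
of two for the variables, the same holds for sums and products of integer
polynomials in a bounded number of variables.

(a) Make the divisor monic, lift all coefficients from $F$ to $\Z[y]$,
and reduce modulo $(p,f)$ at the end. The reciprocal of a series with
leading coefficient one is given, to any polynomial precision, by a
geometric sum. This yields digits, quotients, and remainders.

(b) Let $A$ be monic of degree $k$, and let $T$ be the matrix of
multiplication by $R$ modulo $A$, both lifted. The trace $\tr T^j$ is the
sum over $i<k$ of the coefficients of $x^i$ in $x^iR^j\bmod A$. Modulo
$u^{k+1}$, Newton's identities give
\[
\det(I+uT)\equiv\sum_{i=0}^k\frac1{i!}
\Big(\sum_{j=1}^k\frac{(-1)^{j-1}\tr T^j}{j}\,u^j\Big)^i.
\]
The factor $(k!)^{k+1}$ clears all denominators. Hence the characteristic
polynomial of $T$ is readable, and so is its reduction to $F$. The
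determinant tells whether $R$ is a unit, and the Cayley-Hamilton theorem
gives the inverse. The argument also applies if $R$ contains a bounded
number of further variables.

(c) We select roots by means of a resultant, following
\cite{AW,BKRRSS}. Let $R_i(x,w)=A(x+w)\bmod w^i$. A root $\theta$ of $A$
has multiplicity at least $i$ if and only if $R_i(\theta,w)=0$. The
product
\[
\prod_\theta\big(R_i(\theta,w)+v(z-\theta)\big),
\]
taken over all roots with multiplicity, is a determinant as in (b). Its
lowest nonzero coefficient with respect to $v$ is a nonzero polynomial in
$w$ times $W_i(z)$, where $W_i=\prod_{j\geq i}S_j^j$. Thus $W_i$ and
$S_i^i=W_i/W_{i+1}$ are readable.

Write $i=2^ai'$ with $i'$ odd. Choose $L$ with $k<2^L\leq2k$, and
$0<e<2^L$ with $ei'\equiv1\pmod{2^L}$. Every polynomial $U$ with $U(0)=1$
satisfies $U^{2^L}\equiv1\pmod{x^{2^L}}$. Hence the $e$-th power of the
reversal of $S_i^i$, reduced modulo $x^{2^L}$, is the reversal of
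$S_i^{2^a}$. Taking $2^a$-th roots of the coefficients of the powers of
$x^{2^a}$ gives $S_i$.

(d) Separate even and odd powers to write $S=U^2+xV^2$ and
$R=R_0^2+xR_1^2$. The derivative of $S$ is $V^2$. Since $S$ is
squarefree, $V$ is a unit modulo $S$. Then $x\equiv(UV^{-1})^2$, and
$R_0+R_1UV^{-1}$ is a square root of $R$ modulo $S$.
\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{YL}
J.-H.~Yu and H.-A.~Loeliger, ``Reverse Berlekamp-Massey decoding,''
\emph{Proc.\ IEEE Int.\ Symp.\ Information Theory}, 2013,
pp.~1212--1216; arXiv:1301.7236.

\bibitem{PZ}
J.~Proos and C.~Zalka, ``Shor's discrete logarithm quantum algorithm for
elliptic curves,'' \emph{Quantum Inf.\ Comput.}, vol.~3, pp.~317--344,
2003.

\bibitem{KZ}
P.~Kaye and C.~Zalka, ``Optimized quantum implementation of elliptic
curve arithmetic over binary fields,'' arXiv:quant-ph/0407095.

\bibitem{Khattar}
T.~Khattar, N.~Shutty, C.~Gidney, A.~Zalcman, N.~Yosri, D.~Maslov,
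R.~Babbush, and S.~P.~Jordan, ``Verifiable quantum advantage via
optimized DQI circuits,'' arXiv:2510.10967.

\bibitem{DG}
J.-G.~Dumas and B.~Grenet, ``In-place fast polynomial modular
remainder,'' \emph{Proc.\ ISSAC}, 2024.

\bibitem{HSW}
D.~Halpenny, A.~Sireesh, and P.~Wallden, ``Fast, in-place, and
ancilla-free quantum algorithms for integer multiplication and
inversion,'' arXiv:2611.26605.

\bibitem{Vielhaber}
M.~Vielhaber, ``Continued fraction expansion as isometry: the law of the
iterated logarithm for linear, jump, and 2-adic complexity,''
arXiv:cs/0511089.

\bibitem{AW}
R.~Andrews and A.~Wigderson, ``Constant-depth arithmetic circuits for
linear algebra problems,'' \emph{Proc.\ FOCS}, 2024.

\bibitem{BKRRSS}
S.~Bhattacharjee, M.~Kumar, S.~Rai, V.~Ramanathan, R.~Saptharishi, and
S.~Saraf, ``Constant-depth circuits for polynomial GCD over any
characteristic,'' preprint, 2025.

\bibitem{CGMPS}
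J.~Cook, S.~Ghentiyala, I.~Mertz, E.~Pyne, and N.~S.~Sheffield, ``The
structure of in-place space-bounded computation,'' arXiv:2510.12005.

\bibitem{LMT}
K.-J.~Lange, P.~McKenzie, and A.~Tapp, ``Reversible space equals
deterministic space,'' \emph{J.~Comput.\ Syst.\ Sci.}, vol.~60,
pp.~354--367, 2000.

\bibitem{Hua}
L.-K.~Hua, ``On the automorphisms of a sfield,'' \emph{Proc.\ Nat.\
Acad.\ Sci.\ USA}, vol.~35, pp.~386--389, 1949.

\bibitem{BCKLS}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman, ``Computing
with a full memory: catalytic space,'' \emph{Proc.\ STOC}, 2014.

\bibitem{CM}
J.~Cook and I.~Mertz, ``Tree evaluation is in space
$O(\log n\cdot\log\log n)$,'' \emph{Proc.\ STOC}, 2024.

\bibitem{Berkowitz}
S.~J.~Berkowitz, ``On computing the determinant in small parallel time
using a small number of processors,'' \emph{Inform.\ Process.\ Lett.},
vol.~18, pp.~147--150, 1984.

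\bibitem{HAB}
W.~Hesse, E.~Allender, and D.~A.~M.~Barrington, ``Uniform constant-depth
threshold circuits for division and iterated multiplication,''
\emph{J.~Comput.\ Syst.\ Sci.}, vol.~65, pp.~695--716, 2002.

\end{thebibliography}
\end{document}
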